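\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rules for Manipulable Data:\\ Screening When Indifference Curves Cross Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Agents who differ in both natural action and gaming ability violate single crossing, which has kept the best nonlinear rule for manipulable data out of reach. I give a solution method for this problem, and for any screening problem in which two indifference curves cross at most twice. Every menu has a triangulation, common to all types, along which local incentive constraints imply global ones. The designer's loss from the menu is a sum of her losses from three-option menus, net of her losses from two-option menus. A Bellman equation then finds the globally optimal menu from any finite set of contracts in polynomial time, for any population and any objective. With continuous actions and allocations it gives a fully polynomial approximation scheme. Two crossings is the limit: with three, the problem is NP-hard.
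\end{abstract}

\medskip
\noindent\emph{JEL Classification:} C61; D42; D82

\noindent\emph{Keywords:} Gaming; Multidimensional Screening; Double Crossing; Nonlinear Pricing

\newpage

\section{Introduction}

A college converts test scores into scholarships. A lender converts credit files into interest rates. Each wants to match an allocation to an applicant's quality, and each knows that applicants will work on their numbers. \citet{FK22} model this problem with an agent who privately knows her \emph{natural action} $\eta$, which the designer cares about, and her \emph{gaming ability} $\gamma$. They solve for the best linear rule, show that it underutilizes the data, and leave nonlinear rules for future work. But rules in practice have cutoffs, caps, and grades. How can a designer find the best rule when every shape is allowed?

As a benchmark, suppose preferences satisfy single crossing. Screening is then tractable for two reasons. An agent who prefers her option to the two adjacent ones prefers it to all others. And the designer's objective is a sum over adjacent pairs of options, so the menu can be optimized one step at a time.

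Manipulation removes both conveniences. A strong student with no access to coaching finds moderate scores cheaper than a weak, well-coached student does, but finds very high scores more expensive. Their indifference curves cross twice. Some agents therefore jump over options that others choose, and which agents jump over which options depends on the whole rule. The designer cannot tell in advance which incentive constraints matter.

This paper shows that both conveniences return once \emph{pairs are replaced by triples}. Arrange the options of a menu around a circle, in order of the action they require. If any two indifference curves cross at most twice, the resulting polygon can be cut into triangles so that every agent who prefers an option to its neighbors prefers it to the entire menu. Moreover, writing $L(\cdot)$ for the designer's loss from offering a set of options,
\[
L(\text{menu})=\sum_{\text{triangles}}L(\text{triangle})-\sum_{\text{diagonals}}L(\text{diagonal}).
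\]
This is Proposition~\ref{p:structure}. It holds for any distribution of types, of any dimension, and for any loss function.

The triangulation varies with the menu, but it can be recognized by a test that looks at four options at a time. The designer can therefore choose the menu and its triangulation together, by dynamic programming. My main result, Proposition~\ref{p:main}, is that this finds the exact global optimum over any finite set of contracts in polynomial time. Proposition~\ref{p:continuum} carries the method to Frankel and Kartik's model with continuous actions and allocations. The method also applies to the two-dimensional pricing problem of \citet{LMR87} (Proposition~\ref{p:pricing}).

One might expect quadruples to handle three crossings in the same way. They do not. Proposition~\ref{p:hard} shows that adding one parameter to the cost of manipulation, so that indifference curves may cross three times, makes the designer's problem NP-hard.

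Three comments on scope are in order. First, the solution is a recursion, not a closed form. It assumes no regularity of the optimum, which may involve pooling, jumps, and non-monotonicity. Second, the rules are deterministic, as in Frankel and Kartik. Third, the solution is exact when contracts are drawn from a finite set. In the continuum it is approximate, to any desired accuracy, and there I assume bounded allocations and a bounded density with bounded support.

\paragraph{Related Literature.}
The starting point is \citet{FK22}, whose agents come from \citet{FK19}. \citet{Ball25} studies linear rules with many features. Optimal nonlinear rules have been found in other models of manipulation, for instance for a binary approval decision \citep{PS22} and for a mix of honest agents and free manipulators \citep{Lam27}.

In screening theory, the sum over adjacent pairs is the demand-profile method of \citet{Wilson93}. Work that goes beyond single crossing has relied on additional structure. \citet{AM10} and \citet{Sch15} study one-parameter families of types, as do \citet{CIS22} for signaling under double crossing. \citet{LMR87} solve a two-dimensional example with uniformly distributed types, and \citet{DS17} develop optimality conditions for a broader class. \citet{RC98} and \citet{FKM11} treat problems that are convex. \citet{AP25} give conditions under which the solution with many-dimensional types and a one-dimensional good is nested, so that only adjacent options compete. \citet{YD26} instead restrict the designer to menus that are easy to search. I require neither convexity nor nestedness, and I restrict neither the menu nor the distribution. To my knowledge, no earlier method finds the global optimum under double crossing alone. With unrestricted preferences, choosing an optimal menu is known to be hard \citep{Gur05,AFLS18}.

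The proofs borrow from combinatorics. Double crossing says that upper contour sets are \emph{chord separated}, and I rely on a theorem of \citet{Gal18} about such families. They are also called ABAB-free, and their connection with triangulated polygons appears in \citet{AKP20} and \citet{RS23}. Inclusion--exclusion over a triangulation goes back to \citet{NW92}; see also \citet{Doh02}. Lemma~\ref{l:local} is an abstract form of the classical local test for Delaunay triangulations, and the recursion is modeled on \citet{Kli80}. My contribution is to show that these ideas solve the screening problem, and to locate the point at which it becomes intractable.

\section{Model}

\subsection{The Environment}

A \emph{contract} is a pair $(x,y)$ of an action and an allocation. There is a finite set $P$ of $n$ possible contracts, labeled $1,\dots,n$ so that the action is nondecreasing in the label. A \emph{menu} is a nonempty subset $M\subseteq P$.

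The agent's type $\theta$ is drawn from an arbitrary distribution. Each type has a strict ranking of $P$, which incorporates the way she breaks ties. Let $a_\theta(M)$ be her favorite contract in $M$. The designer loses $\ell(a,\theta)$ when type $\theta$ takes contract $a$, so her loss from a menu is
\[
L(M)\equiv\E\,\ell\big(a_\theta(M),\theta\big).
\]
The function $\ell$ is unrestricted, apart from integrability.

The leading case is the \emph{quadratic model} of \citet{FK22}. There, $\theta=(\eta,\gamma)$ with $\gamma>0$, the loss is $(y-\eta)^2$, and the agent's payoff is
\begin{equation}\label{e:quad}
y-\frac{(x-\eta)^2}{2\gamma}.
\end{equation}
I absorb their manipulability parameter into $\gamma$.

\subsection{Double Crossing}

\begin{definition}
Preferences satisfy \emph{double crossing} if there are no contracts $a<b<c<d$ and types $\theta,\theta'$ such that $\theta$ prefers both $a$ and $c$ to both $b$ and $d$, while $\theta'$ prefers both $b$ and $d$ to both $a$ and $c$.
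\end{definition}

In the excluded configuration, one indifference curve passes below $a$ and $c$ and above $b$ and $d$, and another does the opposite. The two curves would have to cross three times. The definition is ordinal, and it does not require types to be ordered. Here is a convenient way to verify it.

\begin{lemma}\label{l:costs}
Suppose payoffs are $y-C(x,\theta)$ and all types break ties by a common priority order. If $C(\cdot,\theta')-C(\cdot,\theta)$ is quasiconcave or quasiconvex for every two types, then double crossing holds. If these differences are strictly quasiconcave or strictly quasiconvex for distinct types, then ties may be broken in any way.
\end{lemma}

So it is enough that any two marginal cost curves cross at most once. In the quadratic model the difference of two costs is a nonconstant polynomial of degree at most two, and the strict condition holds. The lemma also covers costs $k(\max\{x-\eta,0\})/\gamma$ with $k'$ positive and log-concave on $(0,\infty)$.

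\subsection{The Designer's Problem}

The designer is given a set of permitted first contracts, a set of permitted last contracts, and a set of permitted pairs. A menu $a_1<\dots<a_k$ is \emph{feasible} if $a_1$ is a permitted first contract, $a_k$ is a permitted last contract, and every $(a_i,a_{i+1})$ is a permitted pair. She minimizes $L$ over feasible menus, of which I assume there is at least one.

To choose a rule $Y:X\to A$, with finite sets of actions $X$ and allocations $A$, let $P=X\times A$. Require the first contract to have the lowest action, the last to have the highest, and each permitted pair to have consecutive actions. Permitting fewer pairs imposes monotonicity or a bound on the slope. An outside option is a contract that no feasible menu may skip.

\subsection{Preliminaries}

Under single crossing, each type's ranking is single peaked along any menu whose contracts are all chosen by some type. For such a menu,
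\begin{equation}\label{e:single}
L(\{a_1,\dots,a_k\})=\sum_{i=1}^{k-1}L(\{a_i,a_{i+1}\})-\sum_{i=2}^{k-1}L(\{a_i\}).
\end{equation}
Single-peakedness fails in the quadratic model. Offer $(0,0)$, $(1,1)$, and $(2,4)$. Type $(0,0.1)$ takes the first contract and type $(1,0.1)$ takes the second. Type $(-1,1.2)$ prefers the first to the second, but takes the third.

To describe what replaces \eqref{e:single}, place the contracts around a circle in the order of their labels. A \emph{chord} is a pair of contracts. Two chords \emph{cross} if their four ends are distinct and alternate around the circle. A menu of $k\ge3$ contracts is a convex polygon. A \emph{triangulation} cuts it into $k-2$ triangles using $k-3$ noncrossing \emph{diagonals}. Two contracts are \emph{neighbors} if they share a triangle.

\section{Analysis}

\subsection{Main Result}

The first step is to understand a single menu.

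\begin{proposition}\label{p:structure}
Assume double crossing. Every menu $M$ with at least three contracts has a triangulation with the following properties.
\begin{enumerate}
\item If a type prefers a contract to each of its neighbors, then that contract is her choice from $M$.
\item For every type distribution and every loss function,
\begin{equation}\label{e:decomp}
L(M)=\sum_{\text{triangles }t}L(t)-\sum_{\text{diagonals }e}L(e).
\end{equation}
\end{enumerate}
Conversely, if double crossing fails, then some menu has no triangulation with the first property.
\end{proposition}

For the intuition, take four contracts $a<b<c<d$. By double crossing, one of the two diagonals is never ranked wholly above the other. Say no type prefers both $b$ and $d$ to both $a$ and $c$. Start from the menu $\{a,c\}$. The agents attracted by adding $b$ are then distinct from those attracted by adding $d$, so the two effects add up:
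\[
L(\{a,b,c,d\})=L(\{a,b,c\})+L(\{a,c,d\})-L(\{a,c\}).
\]
In a larger menu, each diagonal likewise separates two parts that compete for different agents.

Proposition~\ref{p:structure} does not yet tell the designer how to optimize. She faces exponentially many menus, each with its own triangulation, and \eqref{e:decomp} is generally false for the wrong triangulation. She needs a way to choose diagonals that is fixed before the menu is. The agents' preferences settle some of these choices and leave others open. The next lemma says that the open ones can all be settled consistently.

\begin{lemma}\label{l:beats}
Assume double crossing. For every two crossing chords of $P$, one can declare exactly one to \emph{beat} the other, so that:
\begin{enumerate}
\item If some type prefers both ends of $e$ to both ends of a crossing chord $f$, then $e$ beats $f$.
\item Every pentagon has two noncrossing diagonals, each of which beats both diagonals of the pentagon that cross it.
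\end{enumerate}
With $N$ types, such a relation can be computed in time polynomial in $n$ and $N$.
\end{lemma}

Fix this relation. Each diagonal of a triangulation lies in two triangles, which together form a quadrilateral. Call the triangulation \emph{stable} if each of its diagonals beats the other diagonal of that quadrilateral.

\begin{lemma}\label{l:local}
Every menu with at least three contracts has a stable triangulation. In a stable triangulation, each diagonal beats every chord of the menu that crosses it.
\end{lemma}

Stable triangulations are the ones in Proposition~\ref{p:structure}. Since stability involves only adjacent triangles, the designer can optimize the part of the menu between two contracts knowing just one contract outside it. For $a<b<c$, define
\begin{equation}\label{e:J}
J(a,b,c)=L(\{a,b,c\})+K(a,b\mid c)+K(b,c\mid a).
\end{equation}
For $a<b$ and $c\notin[a,b]$, define
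\begin{equation}\label{e:K}
K(a,b\mid c)=\min\Big\{I(a,b),\ \min_{\substack{a<d<b\\ ab\text{ beats }cd}}\big[J(a,d,b)-L(\{a,b\})\big]\Big\}.
\end{equation}
Here $I(a,b)=0$ if $(a,b)$ is a permitted pair and $I(a,b)=\infty$ otherwise, and an empty minimum is $\infty$. In \eqref{e:K} the designer either leaves $a$ and $b$ consecutive or inserts a further contract $d$ between them.

\begin{proposition}\label{p:main}
Assume double crossing. The least loss from a feasible menu of at least three contracts is the minimum of $J(a,b,c)$ over $a<b<c$, with $a$ a permitted first contract and $c$ a permitted last one. Hence, given the rankings, probabilities, and losses of $N$ types, an optimal menu can be found exactly in time polynomial in the size of these data.
\end{proposition}

Once the losses of small menus and the relation in Lemma~\ref{l:beats} are tabulated, the recursion takes $O(n^4)$ operations. It searches over all feasible menus. There is no relaxed problem whose solution must later be checked or ironed.

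\begin{remark}\label{r:cubic}
In the quadratic model the relation can be taken to have a simple form. Pass a cubic through four contracts $a<b<c<d$ with distinct actions. Then $ac$ beats $bd$ if its leading coefficient is negative, and $bd$ beats $ac$ if it is positive. See Appendix~\ref{a:beats}.
\end{remark}

\begin{remark}
The distribution of types enters the recursion only through the losses from menus of two or three contracts. A designer who knows the form of the agents' costs, and who can measure how three-grade pilot rules perform, can thus evaluate every rule without estimating the distribution of $(\eta,\gamma)$.
\end{remark}

\subsection{Continuous Actions and Allocations}

Now let the agent in the quadratic model choose any action in $\R$. A \emph{rule} is any Borel function $Y:\R\to[-R,R]$ to which every type has a best response, where $R\ge1$ is a given bound.

\begin{proposition}\label{p:continuum}
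Suppose $(\eta,\gamma)$ has a density bounded by $R$ and supported in $[-R,R]\times(0,R]$. Let $\eps,\alpha\in(0,1)$. Using a number of independent draws of $(\eta,\gamma)$ and of arithmetic operations that is polynomial in $R$, $1/\eps$, and $\log(1/\alpha)$, one can construct a rule whose loss is, with probability at least $1-\alpha$, within $\eps$ of the infimum over all rules. The same is true within the class of nondecreasing rules.
\end{proposition}

Rounding a rule to a grid can change some agents' choices drastically. But it changes every agent's indirect utility only slightly, and her allocation is the derivative of that utility in $\gamma$. Convexity then implies that few agents are much affected. The best rule on a grid is therefore nearly optimal. There are exponentially many such rules, and Proposition~\ref{p:main} finds the best of them in polynomial time.

\subsection{A Third Crossing}

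Suppose agents also differ in the curvature of their marginal cost, so that type $(\eta,\gamma,\zeta)$ has cost
\begin{equation}\label{e:cubic}
\frac{(x-\eta)^2}{2\gamma}+\zeta(x-\eta)^3 .
\end{equation}
Two indifference curves now cross at most three times. Keep the loss $(y-\eta)^2$.

\begin{proposition}\label{p:hard}
With costs \eqref{e:cubic}, finitely many types, and finite sets $X$ and $A$, finding an optimal rule $Y:X\to A$ is NP-hard. This is so even if each type's cost is strictly convex on an interval containing $X$ and her natural action. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a rule within $\eps$ of the optimal loss in time polynomial in $1/\eps$ and the size of the input.
\end{proposition}

When $\zeta=0$ for all types, Proposition~\ref{p:main} solves the same problem exactly. The contrast has a geometric explanation. Under double crossing, the pairs of contracts that are some type's top two cannot cross, so a menu of $k$ contracts has at most $2k-3$ of them. But $(x-i)^2(x-j)^2-x^4$ is a cubic for every $i$ and $j$. Against one suitable quartic rule, \emph{every} pair of actions is therefore the top two for some cubic cost.\footnote{This is the identity behind the neighborliness of cyclic polytopes.} The binding incentive constraints can then form an arbitrary graph.

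\section{Discussion}

\subsection{Other Designer Objectives}

\citet{FK22} also consider a designer who cares about gaming ability, who values the agent's effort, or who internalizes the cost of manipulation. These concerns change $\ell$ and leave the agent's rankings alone. Propositions~\ref{p:structure} and~\ref{p:main} cover all of them, with the same triangulations.

\subsection{Nonlinear Pricing}

Consider a seller with a finite set of quantities $X\subset\R_+$ containing $0$, and an arbitrary production cost $c(x)$. She posts a tariff $t:X\to\R$. There are finitely many buyer types, and type $\theta$ maximizes $v_\theta(x)-t(x)$. Set $c(0)=t(0)=v_\theta(0)=0$. Prices are not restricted to a grid.

\begin{proposition}\label{p:pricing}
Suppose $v_\theta-v_{\theta'}$ is quasiconcave or quasiconvex for every two types. A tariff that earns at least $1-\eps$ times the optimal profit can be found in time polynomial in $1/\eps$ and the size of the input.
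\end{proposition}

The hypothesis holds when buyers have linear demand curves with private intercept and private slope, as in \citet{LMR87}. The joint distribution of intercept and slope is unrestricted.

\subsection{Limitations}

All types in the quadratic model must prefer higher allocations. Frankel and Kartik also allow $\gamma<0$ under one interpretation, and a population containing both signs need not satisfy double crossing. Actions must also be one-dimensional, since they order the contracts. Finally, I do not compare the optimal rule with the fixed points that arise without commitment.

\section{Conclusion}

A designer facing manipulable data need not confine herself to linear rules for the sake of tractability. Heterogeneous gaming ability destroys single crossing, but it leaves enough structure for a global solution. Incentive constraints are local on a triangulation, the objective is additive over its triangles, and the best rule solves a Bellman equation. The same is true of any screening problem with double crossing, and tractability is lost with one more crossing.

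Two questions remain open. One is whether the recursion has closed-form solutions for natural distributions. The other is whether the bounded density in Proposition~\ref{p:continuum} can be dispensed with.

\appendix

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{l:costs}}

Suppose $a<b<c<d$ and $\theta,\theta'$ violate double crossing, and let $g=C(\cdot,\theta')-C(\cdot,\theta)$. Type $\theta$ prefers $a$ to $b$ and type $\theta'$ prefers $b$ to $a$. Adding the two payoff inequalities gives $g(x_a)\ge g(x_b)$. Also $x_a\ne x_b$, since all types agree on two contracts with the same action. Treating the pairs $(c,b)$ and $(c,d)$ in the same way gives $x_a<x_b<x_c<x_d$ and
\[
g(x_a)\ge g(x_b)\le g(x_c)\ge g(x_d).
\]
So $g$ is neither strictly quasiconcave nor strictly quasiconvex. With a common priority order, two types who rank a pair differently cannot both be indifferent. The three inequalities are then strict, and $g$ is neither quasiconcave nor quasiconvex. \qed

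\subsection{Proof of Lemma~\ref{l:beats}}\label{a:beats}

Sets $S,T\subseteq P$ are \emph{chord separated} if no chord contained in $S\setminus T$ crosses a chord contained in $T\setminus S$. Call a family \emph{separated} if its members are pairwise chord separated. Let $s_d(n)=\sum_{i=0}^d\binom ni$. The \emph{trace} of a family $\F$ on $Q\subseteq P$ is $\F|_Q=\{S\cap Q:S\in\F\}$, and $\F$ \emph{shatters} $Q$ if $\F|_Q$ contains every subset of $Q$. I use two published results.

\begin{fact}[\citealp{Gal18}]\label{f:gal}
Every separated family on $n$ points that is maximal under inclusion has exactly $s_3(n)$ members. These members are the vertex labels of a fine zonotopal tiling of the three-dimensional cyclic zonotope.
\end{fact}

The edges of such a tiling form a connected graph, and the labels at the two ends of an edge differ in one element. I need only the following consequence of the second sentence: any two members of a maximal separated family are linked by a chain of members in which each step adds or removes one element.

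\begin{fact}[\citealp{Sau72}]\label{f:sauer}
A family on $n$ points that shatters no set of size $d+1$ has at most $s_d(n)$ members.
\end{fact}

\underline{Step 1: Completing the upper contour sets.} Let $\F_0$ consist of each type's $j$ favorite contracts, for all types and all $0\le j\le n$. If $S,T\in\F_0$ were not chord separated, the two types that generate them would violate double crossing. So $\F_0$ is separated.

Enlarge it as follows. As long as some set outside the current family differs in one element from a member, and is chord separated from all members, add that set. Suppose the current family $\mathcal G$ is not maximal, and let $\mathcal G'\supsetneq\mathcal G$ be a maximal separated family. By the chain property, some member of $\mathcal G'\setminus\mathcal G$ differs in one element from a member of $\mathcal G$, so the process continues. It therefore stops at a maximal family $\F\supseteq\F_0$, with $|\F|=s_3(n)$.

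There are $O(n^3)$ additions. Each requires testing $O(n^4)$ candidates against $O(n^3)$ members. With $N$ types the construction thus takes polynomial time.

\underline{Step 2: $|\F|_Q|=s_3(|Q|)$ for every $Q\subseteq P$.} This is a standard argument \citep[see][]{GW94}. A trace of a separated family is separated. A separated family shatters no set of size four, because its trace there cannot contain both diagonals. So Fact~\ref{f:sauer} gives $|\F|_Q|\le s_3(|Q|)$.

For the reverse inequality, delete one point $p$. Let $\F^p$ consist of the sets $S\subseteq P\setminus\{p\}$ such that both $S$ and $S\cup\{p\}$ are in $\F$. If $\F^p$ shattered a set of size three, then $\F$ would shatter a set of size four. Hence $|\F^p|\le s_2(n-1)$, and
\[
\big|\F|_{P\setminus\{p\}}\big|=|\F|-|\F^p|\ge s_3(n)-s_2(n-1)=s_3(n-1).
\]
Repeat until only $Q$ remains.

\underline{Step 3: The relation.} For crossing chords $e$ and $f$, say that $e$ beats $f$ if $e\in\F|_{e\cup f}$. This trace contains $s_3(4)=15$ of the $16$ subsets of $e\cup f$, and it cannot contain both $e$ and $f$. So exactly one of the two chords beats the other. The relation can be read off $\F$ in polynomial time.

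If some type prefers both ends of $e$ to both ends of $f$, then one of her upper contour sets has trace $e$ on $e\cup f$. This proves part 1.

For part 2, let $Q$ be a pentagon, so that $|\F|_Q|=s_3(5)=26$. Of the $32$ subsets of $Q$, five are diagonals and five are complements of diagonals. At least four of these ten must lie in $\F|_Q$. Two crossing diagonals are not chord separated, and neither are their complements. Since a pentagon has at most two pairwise noncrossing diagonals, $\F|_Q$ contains at most two diagonals and at most two complements. It therefore contains exactly two diagonals. They do not cross, and each beats the diagonals that cross it. \qed

\medskip
\noindent\emph{Verification of Remark~\ref{r:cubic}.} Before completing $\F_0$, add the sets $\{(x,y)\in P:y>p(x)\}$ for all polynomials $p$ of degree at most two. The family remains separated. A violation involving a new set would make a difference of two such polynomials alternately nonnegative and negative at four ordered points, which is impossible.

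Given four contracts with distinct actions, there are a unique such $p$ and a unique number $h$ for which the residuals $y-p(x)$ are $h,-h,h,-h$. Taking third divided differences shows that $h$ has the sign opposite to the leading coefficient of the interpolating cubic. So the trace of $\{y>p(x)\}$ is $ac$ if that coefficient is negative, and $bd$ if it is positive.

\subsection{Proof of Lemma~\ref{l:local}}

\underline{Step 1: Existence.} Let $a<b$ be contracts of the menu. For menu contracts $a<d<d'<b$, say that $d$ \emph{outranks} $d'$ if $db$ beats $ad'$, and that $d'$ outranks $d$ otherwise.

This relation has no cycle of length three. Indeed, take three contracts between $a$ and $b$, and triangulate the resulting pentagon by the two diagonals from Lemma~\ref{l:beats}. Let $adb$ be the triangle on the side $ab$. Each of $ad$ and $db$ is either a side of the pentagon or one of those two diagonals, so $d$ outranks the other two contracts. A complete asymmetric relation without cycles of length three is transitive. Hence, if there are menu contracts between $a$ and $b$, one of them outranks all the others.

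Start with the first and last contracts of the menu as $a$ and $b$. Form the triangle $adb$ with the top-ranked $d$, and repeat on $ad$ and on $db$. If $ad$ is a diagonal, its other triangle is $ad'd$ for some $a<d'<d$, and $ad$ beats $d'b$ because $d$ outranks $d'$. The same reasoning applies to $db$. So the resulting triangulation is stable.

\underline{Step 2: A transitivity property.} Let $i,u,k,j,v$ be in cyclic order, in either direction. If $ij$ beats $kv$ and $ik$ beats $uj$, then $ij$ beats $uv$.

Suppose not. The diagonals of this pentagon are $ij$, $kv$, $uj$, $ik$, and $uv$. Each of the first three is beaten by another diagonal, and the last two cross. This contradicts part 2 of Lemma~\ref{l:beats}.

\underline{Step 3: From local to global.} Fix a stable triangulation, a diagonal $ij$, and a chord $uv$ of the menu that crosses it. I show that $ij$ beats $uv$, by induction on the number of diagonals that $uv$ crosses. If $u$ and $v$ are the third vertices of the two triangles on $ij$, this is the definition of stability.

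Otherwise, say $u$ differs from the third vertex $k$ of the triangle on its side of $ij$. Exchanging $i$ and $j$ if necessary, $i,u,k,j,v$ are in cyclic order, and $ik$ is a diagonal. Every diagonal crossed by $kv$ or by $uj$ is also crossed by $uv$. But $kv$ does not cross $ik$, and $uj$ does not cross $ij$, while $uv$ crosses both. By induction, $ij$ beats $kv$ and $ik$ beats $uj$. Step 2 completes the argument. \qed

\subsection{Proof of Proposition~\ref{p:structure}}

Take any stable triangulation of $M$. By Lemma~\ref{l:local} and part 1 of Lemma~\ref{l:beats}:
\begin{itemize}
\item[$(*)$] If a chord $uv$ of $M$ crosses a diagonal $ij$, then no type prefers both $u$ and $v$ to both $i$ and $j$.
\end{itemize}

\underline{Part 1.} Suppose a type prefers $v$ to all its neighbors, but prefers some $u\in M$ to $v$. Then $u$ is not a neighbor of $v$. The chord from $v$ to $u$ enters a triangle $vij$ and leaves it by crossing the diagonal $ij$. Both $i$ and $j$ are neighbors of $v$, so she prefers both $u$ and $v$ to both of them. This contradicts $(*)$.

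\underline{Part 2.} I prove \eqref{e:decomp} for every triangulation satisfying $(*)$, by induction on $|M|$. It is trivial for $|M|=3$. Otherwise, a diagonal $e$ splits $M$ into polygons $M_1$ and $M_2$ with $M_1\cap M_2=e$, whose triangulations inherit $(*)$.

Fix a type $\theta$. If neither $a_\theta(M_1)$ nor $a_\theta(M_2)$ were in $e$, these two contracts would form a chord violating $(*)$. So, say, $a_\theta(M_1)=a_\theta(e)$. It follows that $a_\theta(M)=a_\theta(M_2)$. In either case,
\[
\ell(a_\theta(M),\theta)=\ell(a_\theta(M_1),\theta)+\ell(a_\theta(M_2),\theta)-\ell(a_\theta(e),\theta).
\]
Take expectations and apply the induction hypothesis to $M_1$ and $M_2$.

\underline{The converse.} Let $a<b<c<d$ and $\theta,\theta'$ violate double crossing, and consider the menu $\{a,b,c,d\}$. If the diagonal is $bd$, then $\theta$ prefers each of $a$ and $c$ to its neighbors, although only one of them is her choice. If the diagonal is $ac$, the same is true of $\theta'$ and the contracts $b$ and $d$. \qed

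\subsection{Proof of Proposition~\ref{p:main}}

Call a \emph{configuration on $(a,b,c)$} a menu with first contract $a$, last contract $c$, and all consecutive pairs permitted, together with a stable triangulation that contains the triangle $abc$. Its \emph{value} is the right-hand side of \eqref{e:decomp}. I claim that $J(a,b,c)$ is the least value of such a configuration, or $\infty$ if there is none.

The proof is by induction on $c-a$. A configuration consists of the triangle $abc$, a part between $a$ and $b$, and a part between $b$ and $c$. There are two possibilities for the first part.
\begin{enumerate}
\item It has no contract strictly between $a$ and $b$. This is allowed exactly when $(a,b)$ is permitted, and it adds nothing to the value.
\item It is a configuration on $(a,d,b)$ for some $a<d<b$. Then $ab$ is a diagonal with triangles $adb$ and $abc$, and it meets the stability requirement exactly when $ab$ beats $cd$. The part adds its own value, less $L(\{a,b\})$.
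\end{enumerate}
By induction, the least contribution of the first part is $K(a,b\mid c)$. Likewise, that of the second is $K(b,c\mid a)$. No requirement involves both parts, so the claim follows.

By Lemma~\ref{l:local}, every feasible menu of at least three contracts appears in some configuration. By the proof of Proposition~\ref{p:structure}, the value of every configuration equals the true loss from its menu. This proves the first statement.

The losses of all menus with at most three contracts take $O(Nn^3)$ operations to tabulate. The relation is computed by Lemma~\ref{l:beats}. There are $O(n^3)$ values of $J$ and $K$, each requiring $O(n)$ operations, and each finite value is a signed sum of $O(n)$ tabulated losses. Tracing the minimizers gives the best feasible menu with at least three contracts. Compare it with the feasible menus of one or two contracts. \qed

\subsection{Proof of Proposition~\ref{p:continuum}}

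Multiply \eqref{e:quad} by $\gamma$ and define the indirect utility
\[
U(\eta,\gamma)=\sup_x\big\{\gamma Y(x)-(x-\eta)^2/2\big\},
\]
where $x$ ranges over the available actions. The function $U$ is convex in $\gamma$. The allocation $y(\eta,\gamma)$ at any best response is a subgradient in $\gamma$, so it is nondecreasing in $\gamma$ and is unique for almost every type. When all actions are available, those with $|x|>3R$ are irrelevant: they cost more than $2R^2$ and gain at most $2R^2$ over the natural action.

\underline{Step 1: Stability of the loss.} Suppose two indirect utilities satisfy $|U-\tilde U|\le h^2$ on $[-R,R]\times(0,R]$, where $0<h\le R$. Fix $\eta$ and suppress it. For $\gamma\le R-h$,
\[
y(\gamma)\le\frac{U(\gamma+h)-U(\gamma)}h\le\frac{\tilde U(\gamma+h)-\tilde U(\gamma)}h+2h\le\tilde y(\gamma+h)+2h .
\]
Since $\tilde y$ is nondecreasing with values in $[-R,R]$,
\[
\int_0^R\max\{y-\tilde y,0\}\,d\gamma\le\int_0^{R-h}\big[\tilde y(\gamma+h)-\tilde y(\gamma)+2h\big]d\gamma+2Rh\le6Rh .
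\]
By symmetry, $\int_0^R|y-\tilde y|\,d\gamma\le12Rh$. Now $|(y-\eta)^2-(\tilde y-\eta)^2|\le4R|y-\tilde y|$, the density is at most $R$, and $\eta$ ranges over an interval of length $2R$. So the two expected losses differ by at most $96R^4h$.

\underline{Step 2: Rounding.} Let $\delta=R/k$ for an integer $k\ge4$. Let $X$ and $A$ be the multiples of $\delta$ in $[-3R,3R]$ and in $[-R,R]$, respectively. A \emph{grid rule} is a map $X\to A$, offered to agents who must choose from $X$.

Given a rule $Y$, assign to each $x\in X$ the supremum of $Y$ on $[x-\delta/2,x+\delta/2]$, rounded up to $A$. Moving an action in $X$ by at most $\delta/2$ changes its cost by at most $3R\delta$, and rounding changes $\gamma y$ by at most $R\delta$. So indirect utility changes by at most $4R\delta$.

Conversely, extend a grid rule to $\R$ by using the value at the nearest point of $X$, taking the larger value if there are two nearest points. The extension is bounded and upper semicontinuous, so best responses exist. Again indirect utility changes by at most $4R\delta$. Both operations preserve monotonicity.

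By Step 1, each operation changes the loss by at most $96R^4\sqrt{4R\delta}$. This is at most $\eps/4$ for some $k$ polynomial in $R$ and $1/\eps$.

\underline{Step 3: Sampling.} There are $|A|^{|X|}$ grid rules, and losses lie in $[0,4R^2]$. By Hoeffding's inequality and a union bound,
\[
N=O\Big(R^4\eps^{-2}\big(|X|\log|A|+\log(2/\alpha)\big)\Big)
\]
draws ensure that, with probability at least $1-\alpha$, every grid rule's sample loss is within $\eps/4$ of its expected loss.

The sample satisfies double crossing by Lemma~\ref{l:costs}. Use Proposition~\ref{p:main} to minimize the sample loss over all grid rules, or over the nondecreasing ones, and extend the minimizer to $\R$. The two rounding errors and the two sampling errors total at most $\eps$. \qed

\subsection{Proof of Proposition~\ref{p:hard}}

The reduction is from maximum cut, which is NP-hard \citep{GJS76}.

\underline{Step 1: A directed version.} Label the vertices of a graph $2,\dots,n-1$, and add vertices $1$ and $n$. For each edge $u<v$, create the arcs $(1,u)$ and $(v,n)$ and two copies of the arc $(u,v)$. There are at most $2n^2$ arcs, and each arc $(i,j)$ has $i<j$.

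For $z\in\{-1,1\}^n$, let $D(z)$ count the arcs $(i,j)$ with $z_i=1$ and $z_j=-1$. Setting $z_1=1$ and $z_n=-1$ cannot lower $D$. Each edge $uv$ then contributes $2$ if $z_u\neq z_v$ and $1$ otherwise. So maximizing $D$ solves maximum cut.

\underline{Step 2: Actions and allocations.} Let $\delta=n^{-c}$ for a sufficiently large constant $c$, and let $\tau=\delta/(4n)$. Define
\[
B(x)=x+\frac{x^2}{8n^2}-\delta x^4,\qquad X=\{1,\dots,n\},\qquad A=\{B(i)\pm\tau:i\in X\}.
\]
Then $|B(i)-i|\le1/4$ for each $i\in X$. Say that a rule \emph{encodes} $z$ if $Y(i)=B(i)+\tau z_i$ for all $i$.

\underline{Step 3: Arc types.} For each arc $(i,j)$, consider
\[
G(x)=B(x)+\delta(x-i)^2(x-j)^2-\frac{\tau x}{j-i}.
\]
The quartic terms cancel, so $G$ is a cubic. On $[-8n^2,n]$ we have $G'(x)=1+x/(4n^2)+O(\delta n^5)$ and $G''(x)=1/(4n^2)+O(\delta n^3)$. For large $c$, the function $G$ is therefore strictly convex on that interval, with $G'(-8n^2)<0<G'(0)$.

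By bisection, find a rational $\eta\in(-8n^2,0)$ with $|G'(\eta)|\le\tau/(2n)$. Create a type with natural action $\eta$ and cost
\[
G(x)-G(\eta)-G'(\eta)(x-\eta).
\]
This cost has the form \eqref{e:cubic}, with $\gamma=1/G''(\eta)>0$.

Under a rule that encodes $z$, her payoff from action $k$ is, up to a constant,
\[
\tau z_k-\delta(k-i)^2(k-j)^2+\frac{\tau k}{j-i}+G'(\eta)k .
\]
The last term changes the comparison of any two actions by less than $\tau/2$. Since $\delta>(n+3)\tau$, every $k\notin\{i,j\}$ is strictly worse than $j$. Ignoring the last term, her gain from $j$ over $i$ is $\tau(z_j-z_i+1)$. So she chooses $i$ if $z_i=1$ and $z_j=-1$, and chooses $j$ otherwise.

Give this type weight $1/\Delta$, where $\Delta=(B(j)-\eta)^2-(B(i)-\eta)^2\ge1$. Note that $|y-\eta|\le9n^2$ for every $y\in A$. Her weighted loss is therefore a constant, minus the indicator of $\{z_i=1,z_j=-1\}$, plus an error of at most $20n^2\tau$ in absolute value. Summing over arcs, for large $c$ the total weighted loss of the arc types is within $1/4$ of a constant minus $D(z)$. Under any rule at all, it is at most $2n^2(9n^2)^2=162n^6$.

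\underline{Step 4: Anchoring types.} For each $i\in X$, add a type with $\eta=B(i)$, $\gamma=1/(8n)$, $\zeta=0$, and weight $W=10^4n^6$. Any action other than $i$ raises her cost by at least $(9/16-1/16)/(2\gamma)=2n$, which exceeds the range of $A$. So she chooses $i$ under every rule.

Her loss is $\tau^2$ if $Y(i)=B(i)\pm\tau$, and it is at least $1/16$ otherwise. Since $W(1/16-\tau^2)>162n^6+1$, a rule that encodes no $z$ has a weighted loss more than $1$ above the optimum.

\underline{Step 5: Conclusion.} By Steps 3 and 4, any rule whose weighted loss is less than $1/2$ above the optimum encodes a maximizer of $D$. The weights sum to at most $nW+2n^2$. After normalizing them to probabilities, accuracy $\eps=1/(4nW+8n^2)$ thus suffices to solve maximum cut. All data are rationals computable in polynomial time, and $1/\eps$ is polynomial in $n$. \qed

\subsection{Proof of Proposition~\ref{p:pricing}}

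The rounding argument below is standard; see \citet{CHK07} and \citet{MP17}. Let $\Pi$ be the supremum of profit when ties are broken in the seller's favor. Let $S$ be the largest surplus $v_\theta(x)-c(x)$, and let $q$ be the smallest probability of a type. If $S=0$, the seller can do no better than to sell nothing. So assume $S>0$. Selling only the quantity that generates $S$, at markup $S$, shows that $\Pi\ge qS$.

Take any tariff, with markups $p(x)=t(x)-c(x)$. Raising negative markups to zero does not reduce profit, and lowering markups above $2S$ to $2S$ changes no purchase. So assume $0\le p\le2S$.

Let $\eps\le1/5$ be rational and put $\tau=\eps^2qS$. Consider the grid consisting of $0$ and the numbers $\tau(1+\eps^2)^i\le2S$ for integers $i\ge0$. It has polynomial size. Let $p'(x)$ be $(1-\eps)p(x)$ rounded down to this grid. The discount $p-p'$ then satisfies
\[
\eps p\le p-p'\le(\eps+\eps^2)p+\tau .
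\]
Suppose a buyer optimally chooses $x$ under $p$ and $x'$ under $p'$. By revealed preference, the discount on $x'$ is at least the discount on $x$. Hence $p(x')\ge(1-\eps)p(x)-\tau/\eps$, and so
\[
p'(x')\ge(1-2\eps)p(x')-\tau\ge(1-3\eps)p(x)-2\tau/\eps .
\]
However ties are broken, the best tariff on the grid therefore earns at least $(1-3\eps)\Pi-2\eps qS\ge(1-5\eps)\Pi$.

Lemma~\ref{l:costs} applies with $y=-t$ and $C(\cdot,\theta)=-v_\theta$, using a common priority order for ties. Proposition~\ref{p:main} thus finds the best tariff on the grid in polynomial time. Replace $\eps$ by $\eps/5$. \qed

\end{document}
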